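# Global Depths from a Fixed Number of Curves with a Common Standardized Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global depths for $p$-variate functional data standardize the observations in each time bin and then pool them. Their existing theory lets the number of curves grow. We show that a fixed number is enough. Assume that the standardized observations share an unknown distribution $F$ that charges no hyperplane, that the binwise means and positive definite covariance matrices vary arbitrarily in a compact set, and that the bins are weakly dependent. Then the population integrated halfspace depth of any given curve can be estimated consistently as the number of bins grows. It suffices to have $4p+8$ observations per bin if $F$ has bounded support or is log-concave, and $O(p^2)$ if the tails of $F$ or its characteristic function decay like a stretched exponential. The last case covers Gaussian measurement errors. The main tool is a completeness theorem for location–scatter families of non-elliptical shape. For $p\ge2$, fewer than $p$ observations per bin do not suffice in general, and no fixed number does if the standardized distribution may rotate between bins. No convergence rates are obtained.

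## 1 Introduction

Functional depth orders curves from the center outwards and underlies tools such as the functional boxplot (Sun and Genton 2011). Most multivariate functional depths begin with a pointwise depth, usually the halfspace depth (Tukey 1975). The pointwise values are then integrated over time (Fraiman and Muniz 2001, Claeskens et al. 2014, Nagy et al. 2016) or compared through their distribution function (Narisetty and Nair 2016).

When curves are observed irregularly, few observations are available near any given time. Qu, Dai and Genton (2022) therefore proposed *global* depths. They standardize each time bin by its sample mean and the symmetric square root of its sample covariance matrix, and pool the results across bins. The premise is that the standardized data have the same distribution $F$ at all times.

This raises a basic question: can pooling really compensate for small bins? The consistency theorem of Qu, Dai and Genton (2022) does not answer it, because the number of curves tends to infinity there. With $n$ observations per bin and $n$ fixed, each bin brings $p(p+3)/2$ new unknown parameters, as in the problem of Neyman and Scott (1948). Direct pooling then fails in general: the standardized residuals lie in the ball of radius $\sqrt{n-1}$, whatever $F$ is.

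We show that the population depth can nevertheless be recovered. Throughout, the means and covariance matrices lie in a compact set, and no smoothness across bins is assumed.

1. For $F$ bounded, log-concave, light-tailed or smooth, the location–scatter family generated by $F$ is complete at a sample size that depends only on $p$ (Theorem 1). This identifies $F$ and the depths (Theorem 2).
2. For these distributions and weakly dependent bins, one estimator is consistent, uniformly over the means, the covariance matrices and the curve being ranked (Theorem 3).
3. For $p\geq 2$, the bin size must grow at least linearly in $p$, so the order is optimal for bounded and for log-concave $F$. The result is false for every bin size if the symmetric square root is replaced by an arbitrary one (Theorem 4).

The closest earlier work comes from two areas. The first is Kolmogorov's problem of recovering the type of a distribution from many small samples with different locations and scales (Prokhorov 1965, Kagan, Linnik and Rao 1973, Chapter 13, Zinger and Kagan 1976); see also Kotlarski (1967). We claim no novelty for $p=1$. The classical approach removes the nuisance parameters by invariance, and Theorem 4 shows that invariance under binwise affine maps cannot solve our problem for $p\ge2$.

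The second area is mixtures with grouped observations. Allman, Matias and Rhodes (2009), Vandermeulen and Scott (2019) and Wei and Nguyen (2022) treat finitely many components. Hu and Schennach (2008) allow a continuum of components, but take completeness as a hypothesis. Here the components form a continuum, their shape is unknown, and completeness is proved.

Section 2 gives the population and finite sample results. Section 3 gives the impossibility results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Definitions and Properties of Global Depths with Fixed Bin Size

### 2.1 Notation

Let $\mathbb S$ be the set of symmetric positive definite $p\times p$ matrices. We identify $\theta=(\mu,A)\in\mathbb R^p\times\mathbb S$ with the map $\theta(z)=\mu+Az$, and write $\theta F$ for the image of a distribution $F$. We call $F$ *standardized* if it has mean zero and identity covariance matrix. In that case $\theta F$ has mean $\mu$ and covariance matrix $A^2$. We write $S\sim F$, and $\varphi$ is the characteristic function of $F$.

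Fix a compact set $\Theta\subset\mathbb R^p\times\mathbb S$, and put $\Theta F=\{\theta F:\theta\in\Theta\}$. Let $\mathcal P$ be the set of distributions on $\mathbb R^p$ with second moment at most $R_0$, where $R_0\ge\max_\Theta(|\mu|^2+\operatorname{tr}A^2)$. Let $\mathcal X=\mathbb R^p\cup\{\infty\}$ be the one-point compactification, and let $\mathcal M$ be the set of probability measures on $\mathcal X\times\mathcal P$. Spaces of distributions carry the weak topology, so $\mathcal P$ and $\mathcal M$ are compact and metrizable.

An element $\Pi\in\mathcal M$ describes how the value $x$ of a curve and the marginal distribution $P$ of the data vary together over time. Observing $x$ and $n$ draws from $P$ gives the distribution
$$\Gamma(\Pi)=\int\delta_x\otimes P^{\otimes n}\,\Pi(dx,dP).$$
The map $\Gamma$ is continuous. Let $\mathcal M(F)$ consist of those $\Pi$ that are concentrated on $\mathcal X\times\Theta F$.

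### 2.2 Population Results

**Condition (A).** The distribution $F$ is standardized and belongs to one of the following classes, each with an index $k$.

* **(A.1)** $F$ has bounded support or a log-concave density; $k=2p+3$.
* **(A.2)** $\mathrm E\exp(|S|^a)<\infty$ for some $a>0$; $k=(p+1)^2+1$.
* **(A.3)** $\int\exp(|\xi|^a)|\varphi(\xi)|^2d\xi<\infty$ for some $a>0$; $k=2(p+1)^2+1$.

No symmetry is required. Class (A.3) contains the multivariate $t$ distributions with finite variance. It also contains every standardized distribution with an independent nondegenerate Gaussian component. Thus Condition (A) places no restriction beyond finite variance on a signal observed with Gaussian measurement errors.

**Theorem 1** (Completeness). *Assume Condition (A). If $h$ is a compactly supported finite signed measure on $\mathbb R^p\times\mathbb S$ and*
$$\int(\theta F)^{\otimes k}\,h(d\theta)=0,$$
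*then $h=0$.*

Equivalently, every continuous function on $\Theta$ is a uniform limit of expectations of bounded statistics of $k$ observations.

The idea is as follows. Weighting $p+1$ observations by a high power of the volume of their simplex selects nearly maximal simplices. A linear map between two maximal simplices has trace at most $p$ and determinant $\pm1$. A ratio of two matrices in $\mathbb S$ has positive eigenvalues, so the arithmetic–geometric mean inequality forces it to be the identity. The weighted simplex therefore reveals $A$. Another $p+1$ observations cancel the effect of the weight, and a last one recovers $\mu$. Under (A.2), a preliminary weighting produces an almost bounded distribution. Under (A.3), the argument is applied to the density proportional to $|\varphi|^2$.

**Theorem 2** (Identification).

1. *Let $F,F'$ be standardized with bounded supports, and let $H,H'$ be compactly supported probability measures on $\mathbb R^p\times\mathbb S$. If $\int(\theta F)^{\otimes(p+2)}dH=\int(\theta F')^{\otimes(p+2)}dH'$, then $F=F'$.*
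2. *Assume Condition (A) and $n\ge2k+2$. If $\Pi\in\mathcal M(F)$, $\Pi'\in\mathcal M$ and $\Gamma(\Pi)=\Gamma(\Pi')$, then $\Pi=\Pi'$.*

In part 2 the competitor $\Pi'$ is arbitrary. It need not have a common standardized distribution.

### 2.3 Finite Sample Definitions

There are $T$ bins, with nonrandom weights $w_j\ge0$ that sum to one. We use $n$ observations from each bin. They may come from different curves in different bins.

**Condition (B).** The observations in bin $j$ are $Y_{jl}=\theta_{jl}(S_{jl})$, $l=1,\dots,n$. Here $S_{j1},\dots,S_{jn}$ are independent with distribution $F$, and the $\theta_{jl}\in\Theta$ are nonrandom and unknown. Let $\theta_j\in\Theta$ be the parameter at a reference time of bin $j$. Let $\alpha_{jj'}$ be the strong mixing coefficient between $(S_{jl})_l$ and $(S_{j'l})_l$. Put
$$\rho=\sum_{j,j'}w_jw_{j'}\alpha_{jj'},\qquad \omega=\sum_jw_j\max_l\big(|\mu_{jl}-\mu_j|+\|A_{jl}-A_j\|\big).$$

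We have $\omega=0$ when all observations in a bin are made at its reference time. With equal weights, $\rho\to0$ as $T\to\infty$ in two typical designs. In one, a fixed number of independent long curves have standardized versions that are stationary and strongly mixing. In the other, many independent short curves each enter a bounded number of bins.

Let $\mathcal F$ be a compact set of standardized distributions, for example a single distribution or all standardized log-concave ones. The set $\mathcal M_0=\bigcup_{F\in\mathcal F}\mathcal M(F)$ is compact, being a continuous image of the product of $\mathcal F$ and the probability measures on $\mathcal X\times\Theta$.

**Condition (C).** The depth $D:\mathcal X\times\mathcal P\to[0,1]$ is Borel and is continuous at every point $(x,\theta F)$ with $\theta\in\Theta$ and $F\in\mathcal F$.

The halfspace depth $D(x;P)=\inf_{|u|=1}P\{y:u^\top(y-x)\ge0\}$, with $D(\infty;P)=0$, satisfies Condition (C) if no $F\in\mathcal F$ charges a hyperplane (Section S.5).

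For a curve $\boldsymbol x$ with values $x_1,\dots,x_T$, the population depth distribution and integrated depth are
$$\Psi_{\boldsymbol x}(v)=\sum_jw_j\mathbf 1\{D(x_j;\theta_jF)\le v\},\qquad MFID(\boldsymbol x)=\sum_jw_jD(x_j;\theta_jF).$$

To estimate them, fix a convergence-determining sequence of continuous functions $\psi_i(x,y)$ on $\mathcal X\times(\mathbb R^p)^n$ that are bounded by one and 1-Lipschitz in $y$. Put $d(Q,Q')=\sum_{i\ge1}2^{-i}|\int\psi_i\,d(Q-Q')|$.

**Definition 1** (Fitted Global Depth). Let $\widehat Q=\sum_jw_j\delta_{(x_j,Y_{j1},\dots,Y_{jn})}$, and let $\widehat\Pi$ be a measurable minimizer of $d(\widehat Q,\Gamma(\Pi))$ over $\Pi\in\mathcal M$. Define $\widehat\Psi_{\boldsymbol x}$ and $\widehat{MFID}(\boldsymbol x)$ as the distribution function and the mean of $D(x;P)$ under $\widehat\Pi$.

This is a minimum distance estimator (Wolfowitz 1957), with the nuisance parameters treated as a mixing distribution (Kiefer and Wolfowitz 1956). It pools whole bins instead of single residuals. It uses neither $\mathcal F$ nor $\Theta$, apart from the bound $R_0$.

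**Theorem 3** (Consistency of the sample depths). *Assume Conditions (B) and (C), and assume that every $F\in\mathcal F$ satisfies Condition (A) with index at most $k$.*

1. *If $n\ge2k+2$, there is a function $e$ with $e(\delta)\to0$ as $\delta\to0$ such that*
$$\mathrm E\big|\widehat{MFID}(\boldsymbol x)-MFID(\boldsymbol x)\big|\le \mathrm E\int_0^1|\widehat\Psi_{\boldsymbol x}(v)-\Psi_{\boldsymbol x}(v)|\,dv\le e(\rho+\omega)$$
*for all $T$, all weights, all $F\in\mathcal F$, all parameters in $\Theta$ and all nonrandom curves $\boldsymbol x$.*
2. *If every $F\in\mathcal F$ has bounded support and the minimum in Definition 1 is taken over $\mathcal M_0$, the same holds for $n\ge2p+3$.*

By conditioning, the theorem also applies to a random curve that is independent of the reference observations. In particular, it gives leave-one-out depths of independent sample curves.

The premise of pooling can be tested with the same bin size as in part 1.

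**Corollary 1.** *Let $\mathcal F$, $k$ and $n$ be as in Theorem 3.1. Suppose that the observations in bin $j$ are independent with an arbitrary distribution $P_j\in\mathcal P$, and let $\rho$ be computed from the observations. Put $x_j=\infty$ and $\Pi_T=\sum_jw_j\delta_{(\infty,P_j)}$, and fix a metric on $\mathcal M$. For every $\eta>0$ there is $c>0$ such that rejecting when $d(\widehat Q,\Gamma(\mathcal M_0))>c$ tests $\Pi_T\in\mathcal M_0$ against $\operatorname{dist}(\Pi_T,\mathcal M_0)\ge\eta$ with both error probabilities at most $2\sqrt\rho/c$.*

## 3 Limits of Global Depths

**Theorem 4** (Impossibility). *Let $p\ge2$, let $D$ be the halfspace depth, and let the bins be independent and equally weighted, with $\omega=0$. In each setting below there are a constant curve $\boldsymbol x$ and $c>0$ such that all estimators $\widetilde M_T$ satisfy*
$$\liminf_{T\to\infty}\ \sup\ \mathrm P\{|\widetilde M_T-MFID(\boldsymbol x)|>c\}\ge1/2,$$
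*where the supremum is over the unknown binwise parameters.*

1. *$n<p$, $F$ is known to be the standardized uniform distribution on a ball, and $\Theta\supset\{0\}\times U$ for a nonempty open $U\subset\mathbb S$.*
2. *$n$ is arbitrary, $F$ is a suitable known standardized distribution with bounded density and support, and the distribution in bin $j$ is $O_jF$ for an unknown rotation $O_j$.*

Hence, for bounded shapes, the smallest sufficient bin size lies between $p$ and $2p+3$.

Part 2 shows that the common standardized distribution cannot be dispensed with, even if all means and covariance matrices are known. It also shows that the symmetric square root matters. Finally, no estimator that is invariant under separate affine maps of the bins (and of the $x_j$) can satisfy Theorem 3 in general, since it would then be consistent in setting 2.

## 4 Discussion

A common standardized distribution changes what can be learned from small bins. Without it, no fixed bin size determines the integrated halfspace depth for $p\ge2$. With it, under Conditions (A)–(C), a bin size that depends only on the dimension does.

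The results have limits. Theorem 3 gives no rate, and Definition 1 is not an efficient algorithm. The extremal depth depends on the far left tail of $\Psi_{\boldsymbol x}$, which convergence in $L^1$ does not control, so no claim is made about it.

Several questions remain. The exact critical bin size is unknown, and we do not know whether $O(p)$ observations suffice under (A.2) or (A.3). It is also open whether Theorem 1 holds for distributions that are both heavy-tailed and rough.

## SUPPLEMENTARY MATERIAL (Proofs)

### S.1 Rigid Sets

For $s=(s_0,\dots,s_p)\in(\mathbb R^p)^{p+1}$, put $Z(s)=[s_1-s_0,\dots,s_p-s_0]$ and $\Delta(s)=\det Z(s)$. Let $V(s)$ be the square matrix with columns $(1,s_i^\top)^\top$, so that $|\det V(s)|=|\Delta(s)|$. If $\Delta(s)\ne0$, then $V(s')V(s)^{-1}$ represents the affine map from $s$ to $s'$. Hence the eigenvalues of $V(s)^{-1}V(s')$ are $1$ and those of $Z(s)^{-1}Z(s')$.

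*Tilting* a distribution by $\tau\ge0$ means multiplying it by $\tau/\mathrm E\tau$. We use two elementary facts.

* **(F1)** For $A,A'\in\mathbb S$, the matrix $A'^{-1}A$ is similar to $A'^{-1/2}AA'^{-1/2}\in\mathbb S$. Its eigenvalues are therefore positive. If they lie in $[1-\eta,1+\eta]$, then $\|A-A'\|\le\eta\|A'\|$.
* **(F2)** If $X\ge0$ has finite essential supremum $m>0$ and $m'<m$, then the probability of $\{X\le m'\}$ after tilting by $X^r$ tends to zero as $r\to\infty$.

A set $\mathcal R$ of invertible matrices is *$\eta$-rigid* if, whenever $Z,Z'\in\mathcal R$ and all eigenvalues of $Z^{-1}Z'$ are real and positive, they lie in $[1-\eta,1+\eta]$. Rigidity is preserved by left multiplication of $\mathcal R$ by an invertible matrix.

The first step of the next lemma is the maximal determinant argument from Auerbach's lemma.

**Lemma 1.** *Let $L\subset\mathbb R^q$ be compact and span $\mathbb R^q$. Let $m(L)$ be the largest absolute determinant of a matrix with columns in $L$. For $0\le\varepsilon<1$, let $V,V'$ have columns in $L$ and absolute determinants at least $(1-\varepsilon)m(L)$. If $G=V^{-1}V'$ has positive real eigenvalues $\lambda_i$, then*
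$$\sum_i(\lambda_i-1-\log\lambda_i)\le\frac{q\varepsilon}{1-\varepsilon}-\log(1-\varepsilon).$$
*In particular, the set of such matrices is $\eta$-rigid for small $\varepsilon$. If $\varepsilon=0$, then $\lambda_i=G_{ii}=1$ for all $i$.*

*Proof.* By Cramer's rule, $G_{ii}\det V$ is the determinant of a matrix with columns in $L$. So $G_{ii}\le1/(1-\varepsilon)$. Also $\det G\ge1-\varepsilon$. The sum equals $\operatorname{tr}G-q-\log\det G$, which gives the bound. Each summand is nonnegative and is small only for $\lambda_i$ near one. If $\varepsilon=0$, then all $\lambda_i=1$, so $\operatorname{tr}G=q$, and $G_{ii}\le1$ forces $G_{ii}=1$. ∎

### S.2 Anchors

In this section $F$ has finite moments of all orders and is not concentrated on a hyperplane. It need not be standardized.

We say that $F$ has *anchors of size $m$* if for every $\eta>0$ there exist:

* a polynomial $\tau\ge0$ on $(\mathbb R^p)^m$ with $\int\tau\,dF^{\otimes m}>0$, and an integer $r$, such that $\tau(\theta s)=(\det A)^r\tau(s)$ for all $\theta$, where $\theta$ acts on each argument;
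* a map $\zeta:(\mathbb R^p)^m\to\mathbb R^{p\times p}$, each column of which is a difference of two arguments;
* a compact $\eta$-rigid set $\mathcal R$ such that $\zeta\in\mathcal R$ with probability at least $1-\eta$ under $F^{\otimes m}$ tilted by $\tau$.

By inner regularity, it suffices to find a Borel set of tilted probability greater than $1-\eta$ whose image under $\zeta$ is $\eta$-rigid.

**Lemma 2.** *Let $F$ have anchors of size $m$. Let $h$ be a compactly supported finite complex measure on $\mathbb R^p\times\mathbb S$ with $\int(\theta F)^{\otimes(m+p+1)}dh=0$. Then $\int u(A)\,dh=0$ for every continuous $u$.*

*Proof.* We may take $h$ and $u$ real. Let $\mathcal A$ be the projection of $\operatorname{supp}h$ on $\mathbb S$. Fix $\eta$ and take $\tau,r,\zeta,\mathcal R$ as above. On the compact set $\mathcal A\mathcal R$, define
$$U(M)=\max\{u(A):A\in\mathcal A,\ A^{-1}M\in\mathcal R\},$$
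and put $U=0$ elsewhere. The function $U$ is upper semicontinuous on $\mathcal A\mathcal R$, hence Borel, and $|U|\le\max_{\mathcal A}|u|$.

Let $A\in\mathcal A$ and $Z\in\mathcal R$. Then $U(AZ)=u(A')$ for some $A'\in\mathcal A$ and $Z'\in\mathcal R$ with $AZ=A'Z'$. The matrix $Z^{-1}Z'$ is similar to $Z'Z^{-1}=A'^{-1}A$. Rigidity and (F1) give $\|A-A'\|\le\eta\|A'\|$. Therefore
$$b(A)=\frac{\int\tau(s)\,U(A\zeta(s))\,dF^{\otimes m}}{\int\tau\,dF^{\otimes m}}$$
converges to $u(A)$ uniformly on $\mathcal A$ as $\eta\to0$.

For an integer $i\ge0$, integrate $\tau(y)U(\zeta(y))\Delta(y')^{2i}$, with $y\in(\mathbb R^p)^m$ and $y'\in(\mathbb R^p)^{p+1}$, against the vanishing mixture. Fubini's theorem applies because all moments are finite and $h$ has compact support. Since $\int\Delta^{2i}dF^{\otimes(p+1)}>0$, we obtain
$$\int(\det A)^{r+2i}\,b(A)\,dh=0.$$
Polynomials in $(\det A)^2$ approximate $(\det A)^{-r}$ uniformly on $\mathcal A$. Hence $\int b\,dh=0$. Let $\eta\to0$. ∎

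**Lemma 3.** *If $F$ has bounded support or a log-concave density, it has anchors of size $p+1$.*

*Proof.* Take $\zeta=Z$ and $\tau=\Delta^r$, with $r$ even and large.

*Bounded support.* Apply Lemma 1 to $L=\{1\}\times\operatorname{supp}F$. For small $\varepsilon$, the matrices $Z(s)$ with $s_i\in\operatorname{supp}F$ and $|\Delta(s)|\ge(1-\varepsilon)m(L)$ form an $\eta$-rigid set. By (F2), its tilted probability tends to one.

*Log-concave density.* The density $f$ satisfies $f(z)\le Ce^{-c|z|}$ and is bounded away from zero on some ball $B$. Below, constants do not depend on $r$. Put
$$g(s)=\prod_{i=0}^pf(s_i),\qquad q_r=|\Delta|\,g^{1/r},\qquad m_r=\sup q_r,\qquad\Omega_r=\{q_r\ge(1-\varepsilon)m_r\}.$$
The tilted density is proportional to $q_r^r$.

Let $s,s'\in\Omega_r$, and suppose that $G=Z(s)^{-1}Z(s')$ has positive eigenvalues $\lambda_i$. We have $Z((s+s')/2)=Z(s)(I+G)/2$, so log-concavity gives
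$$m_r\ge q_r\Big(\frac{s+s'}2\Big)\ge\sqrt{q_r(s)q_r(s')}\ \prod_i\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
Each factor of the product is at least one, and the product is at most $1/(1-\varepsilon)$. Hence $Z(\Omega_r)$ is $\eta$-rigid for all $r$ once $\varepsilon$ is small.

It remains to show that the tilted probability of $\Omega_r$ tends to one. From $q_r(s)\le C|s|^pe^{-c|s|/r}$ we get $\int q_r\le Cr^{p(p+2)}$. Thus
$$\int_{\Omega_r^c}q_r^r\le Cr^{p(p+2)}\{(1-\varepsilon)m_r\}^{r-1}.$$

Evaluating $q_r$ at a fixed simplex in $B$ shows that $m_r\ge c>0$. Choose $s^*$ with $q_r(s^*)\ge(1-\varepsilon/4)m_r$. The bound on $q_r$ gives $|s^*|\le Cr^2$, and the boundedness of $g$ gives $|\Delta(s^*)|\ge c$. Put $t=r^{-2p-1}$, and consider $s=(1-t)s^*+tb$ with $b\in B^{p+1}$. Then $|\Delta(s)-\Delta(s^*)|\le C/r$, and log-concavity gives $g(s)\ge c^tg(s^*)$. For large $r$, therefore, $q_r\ge(1-\varepsilon/2)m_r$ on a set of volume $c\,t^{p(p+1)}$. Hence
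$$\int q_r^r\ge c\,r^{-C}\{(1-\varepsilon/2)m_r\}^r.$$
The ratio of the two integrals tends to zero. ∎

**Lemma 4.** *If $\mathrm E\exp(|S|^a)<\infty$ for some $a>0$, then $F$ has anchors of size $p(p+1)$.*

*Proof.* Let $S_0,\dots,S_p$ be independent with distribution $F$, and let $M(r)$ be the $L^r$ norm of $\Delta(S_0,\dots,S_p)$. The assumption gives $M(r)\le Cr^{p/a}$, and $M(2)>0$. With $\kappa=2^{1+p/a}$, it follows that
$$M(2r)\le\kappa M(r)\tag{S1}$$
for infinitely many $r\in\{2,4,8,\dots\}$. We consider only such $r$. Let $\mathrm P_r$ denote the distribution tilted by $\Delta^r$.

*Step 1: normalization.* The map $\xi\mapsto\|\xi^\top(S_1-S_0)\|_{L^{2r}}$ is a norm on $\mathbb R^p$. By John's (1948) theorem, every norm on $\mathbb R^p$ is within a factor $\sqrt p$ of a Euclidean norm. So there is an invertible $B_r$ such that $\widetilde S_i=B_rS_i$ satisfy
$$|\xi|\le\|\xi^\top(\widetilde S_1-\widetilde S_0)\|_{L^{2r}}\le\sqrt p\,|\xi|.$$
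This change of coordinates affects neither the tilting nor (S1). Write $\widetilde M$ for the analogue of $M$ in the new coordinates.

*Step 2: the edges are almost bounded.* The $L^{2r}$ norm of $|\widetilde S_1-\widetilde S_0|$ is at most $p$. The Cauchy–Schwarz and Markov inequalities give
$$\mathrm P_r(|\widetilde S_1-\widetilde S_0|>t)\le\Big\{\frac{M(2r)}{M(r)}\Big\}^r\Big(\frac pt\Big)^r\le\Big(\frac{\kappa p}t\Big)^r.\tag{S2}$$

*Step 3: the simplex does not collapse.* The quantity $|\Delta(\widetilde S)|$ is the product over $i=1,\dots,p$ of the distance from $\widetilde S_i$ to the affine hull of its predecessors. Given the predecessors, this hull lies in a hyperplane $\{\xi^\top z=b\}$ with $|\xi|=1$. By the triangle inequality,
$$\|\xi^\top\widetilde S_i-b\|_{L^{2r}}\ge\tfrac12\|\xi^\top(\widetilde S_1-\widetilde S_0)\|_{L^{2r}}\ge\tfrac12.$$
Integrating successively over $i=p,\dots,1$ gives $\widetilde M(2r)\ge2^{-p}$. So $\widetilde M(r)\ge2^{-p}/\kappa$, and
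$$\mathrm P_r\{|\Delta(\widetilde S)|\le2^{-p-1}/\kappa\}\le2^{-r}.\tag{S3}$$

*Step 4: the limit.* By (S2), along a subsequence the distribution of $Z(\widetilde S)$ under $\mathrm P_r$ converges, together with all moments. By symmetry, the columns of the limit have a common distribution $\nu$. Its support $L$ is compact by (S2). By (S3) the limit matrix is invertible, so $L$ spans $\mathbb R^p$.

*Step 5: the anchor.* Split the $p(p+1)$ arguments into $p$ blocks $s^{(1)},\dots,s^{(p)}$ of size $p+1$. Let the $l$th column of $\zeta$ be $s^{(l)}_1-s^{(l)}_0$. For even $r'$, put
$$\tau=(\det\zeta)^{r'}\prod_{l=1}^p\Delta(s^{(l)})^r.$$
This polynomial has the required homogeneity, with exponent $pr+r'$. Fix $r'$ and let $r\to\infty$ along the subsequence. By Step 4 and uniform integrability, the $\tau$-tilted distribution of $B_r\zeta$ converges to $\nu^{\otimes p}$ tilted by $\det^{r'}$.

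Take $\varepsilon>0$ small enough for Lemma 1 to give $\eta$-rigidity. Let $L'$ be a compact neighborhood of $L$ with $(1-\varepsilon)m(L')<m(L)$. Let $\mathcal R'$ be the set of matrices with columns in $L'$ and absolute determinant at least $(1-\varepsilon)m(L')$. This set is compact and $\eta$-rigid. By (F2), for large $r'$ the limit distribution gives probability greater than $1-\eta$ to the interior of $\mathcal R'$. By the portmanteau theorem, the same holds for the tilted distribution of $B_r\zeta$ when $r$ is large. Take $\mathcal R=B_r^{-1}\mathcal R'$. ∎

### S.3 Proof of Theorem 1

For $\xi\in\mathbb R^p$, put $h_\xi=e^{i\xi^\top\mu}\varphi(A\xi)\,h$. Taking the Fourier transform in the last observation gives $\int(\theta F)^{\otimes(k-1)}dh_\xi=0$. We claim that
$$\int u(A)\,dh_\xi=0\quad\text{for all continuous }u.\tag{S4}$$

Under (A.1) we have $k-1=(p+1)+(p+1)$, and (S4) follows from Lemmas 2 and 3. Under (A.2) we have $k-1=p(p+1)+(p+1)$, and (S4) follows from Lemmas 2 and 4.

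Under (A.3) we have $k-1=2k'$ with $k'=(p+1)^2$. Evaluating the Fourier transform of the mixture at $(\xi_1,-\xi_1,\dots,\xi_{k'},-\xi_{k'})$ gives
$$\int\prod_{l=1}^{k'}|\varphi(A\xi_l)|^2\,dh_\xi=0\quad\text{for all }\xi_1,\dots,\xi_{k'}.$$
Let $F^\#$ have density proportional to $|\varphi|^2$. It satisfies the hypothesis of Lemma 4, and $A^{-1}F^\#$ has density proportional to $\det A\,|\varphi(A\,\cdot)|^2$, with the same constant. Let $h^\#$ be the image of $(\det A)^{-k'}h_\xi$ under $(\mu,A)\mapsto(0,A^{-1})$. The last display says that $\int(\theta F^\#)^{\otimes k'}dh^\#=0$. Lemmas 2 and 4, applied to $F^\#$, give (S4).

For $|\xi|$ small, $\varphi(A\xi)$ has no zeros on the support of $h$. Replacing $u(A)$ by $u(A)/\varphi(A\xi)$ in (S4) gives $\int u(A)e^{i\xi^\top\mu}dh=0$ for all such $\xi$. This integral is entire in $\xi$, so it vanishes for every $\xi$. The functions $u(A)e^{i\xi^\top\mu}$ span a dense subspace of the continuous functions on $\operatorname{supp}h$. Hence $h=0$. ∎

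### S.4 Proof of Theorem 2

*Part 1.* Let $K=\operatorname{supp}F$. The distribution of the first $p+1$ observations has the compact support $\bigcup_{\theta\in\operatorname{supp}H}\theta(K)^{p+1}$. Let $y$ maximize $|\Delta|$ on this set.

Suppose that $y=\theta(s)=\theta'(s')$, with $\theta,\theta'\in\operatorname{supp}H$ and $s,s'\in K^{p+1}$. Since $|\Delta(\theta s)|=\det A\,|\Delta(s)|$, both $s$ and $s'$ maximize $|\Delta|$ on $K^{p+1}$. The eigenvalues of $G=V(s)^{-1}V(s')$ are $1$ and those of $A'^{-1}A$. Lemma 1 with $\varepsilon=0$ and (F1) give $A=A'$, so $s_i'=s_i+b$ for some vector $b$.

Lemma 1 also gives $G_{ii}=1$. This says that the $i$th barycentric coordinate of $s_i+b$ with respect to $s$ equals one. The linear parts of all barycentric coordinates therefore vanish at $b$, so $b=0$ and $\theta=\theta'$.

Thus exactly one $\theta_0\in\operatorname{supp}H$ has $y\in\theta_0(K)^{p+1}$. Condition on the first $p+1$ observations lying within distance $\delta$ of $y$. The last observation then has a distribution that is a mixture of those $\theta F$ for which $\theta(K)^{p+1}$ comes within $\delta$ of $y$. By compactness, these $\theta$ converge uniformly to $\theta_0$ as $\delta\to0$. So the conditional distribution converges to $\theta_0F$.

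The same argument for $(F',H')$, with the same $y$, gives $\theta_0F=\theta_0'F'$ for some $\theta_0'$. Comparing means and covariance matrices gives $\theta_0=\theta_0'$. Hence $F=F'$.

*Part 2.* The argument adapts the operator method of Hu and Schennach (2008) and Vandermeulen and Scott (2019, Theorem on 4-determinedness of linearly independent components). Let $H,H'$ be the marginals of $\Pi,\Pi'$ on $\mathcal P$. For bounded continuous real functions $\psi$ on $(\mathbb R^p)^k$ and $g$ on $\mathbb R^p$, put $\bar\psi(P)=\int\psi\,dP^{\otimes k}$ and $\bar g(P)=\int g\,dP$.

The map $\theta\mapsto\theta F$ is a homeomorphism of $\Theta$ onto $\Theta F$. By Theorem 1 and the Hahn–Banach theorem, the functions $\bar\psi$ are dense in $C(\Theta F)$, and hence in $L^2(H)$. Since $n\ge2k+2$,
$$\int\bar\psi_1\bar\psi_2\,\bar g^{\,i}\,dH=\int\bar\psi_1\bar\psi_2\,\bar g^{\,i}\,dH',\qquad i=0,1,2.$$

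The case $i=0$ shows that $\bar\psi\mapsto\bar\psi$ extends to an isometry $J:L^2(H)\to L^2(H')$ with $J1=1$. The cases $i=1,2$ extend by continuity to
$$\langle\bar gJf_1,Jf_2\rangle=\langle\bar gf_1,f_2\rangle,\qquad\|\bar gJf_1\|=\|\bar gf_1\|$$
for all $f_1,f_2\in L^2(H)$. Taking $f_2=\bar gf_1$, we obtain
$$\|\bar gJf_1-J(\bar gf_1)\|^2=\|\bar gf_1\|^2-2\|\bar gf_1\|^2+\|\bar gf_1\|^2=0.$$

By induction, $J$ maps every product $q=\bar g_1\cdots\bar g_l$ to itself. Therefore $\int q\,dH'=\langle Jq,J1\rangle=\int q\,dH$. The Stone–Weierstrass theorem gives $H=H'$, so $\Pi'\in\mathcal M(F)$.

Finally, let $a\in C(\mathcal X)$. The $\mathcal P$-marginal of $a(x)(\Pi-\Pi')$ is a signed measure on $\Theta F$ whose mixture of $k$-fold products vanishes. By Theorem 1 it is zero. As $a$ is arbitrary, $\Pi=\Pi'$. ∎

### S.5 Proofs of Theorem 3 and Corollary 1

We first check Condition (C) for the halfspace depth. The map $(x,u,P)\mapsto P\{u^\top(y-x)\ge0\}$ is upper semicontinuous, and it is continuous wherever $P$ charges no hyperplane. Both properties pass to the infimum over the compact unit sphere. Continuity at $x=\infty$ follows from $D(x;P)\le R_0/|x|^2$.

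*Theorem 3.* Put $\Pi_T=\sum_jw_j\delta_{(x_j,\theta_jF)}\in\mathcal M_0$. The covariance inequality for strong mixing gives $\operatorname{var}\int\psi_i\,d\widehat Q\le4\rho$. The Lipschitz property and $\mathrm E|S|\le\sqrt p$ bound the bias of $\int\psi_i\,d\widehat Q$ by $n\sqrt p\,\omega$. Hence
$$\mathrm E\,d(\widehat Q,\Gamma(\Pi_T))\le2\sqrt\rho+n\sqrt p\,\omega.\tag{S5}$$
By the definition of $\widehat\Pi$, we have $d(\Gamma(\widehat\Pi),\Gamma(\Pi_T))\le2d(\widehat Q,\Gamma(\Pi_T))$.

Let $\Psi_\Pi$ be the distribution function of $D$ under $\Pi$. We claim that for every $\varepsilon>0$ there is $\delta>0$ such that
$$\Pi\in\mathcal M_0,\quad\Pi'\in\mathcal M,\quad d(\Gamma(\Pi),\Gamma(\Pi'))\le\delta\quad\Longrightarrow\quad\|\Psi_\Pi-\Psi_{\Pi'}\|_{L^1[0,1]}\le\varepsilon.$$
Otherwise, compactness gives convergent sequences of violating pairs whose limits have the same image under $\Gamma$. By Theorem 2.2, the limits coincide and lie in $\mathcal M_0$. By Condition (C), $D$ is continuous almost everywhere under this common limit. The continuous mapping theorem then shows that both sequences of distribution functions have the same $L^1$ limit, a contradiction.

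The claim, (S5) and Markov's inequality prove the second inequality of part 1. The first holds because the mean of a distribution on $[0,1]$ equals $\int_0^1(1-\Psi)$.

In part 2, both limits lie in $\mathcal M_0$. They have the same $F$ by Theorem 2.1. They then coincide by the last paragraph of Section S.4, which needs only $n\ge 2p+3$. The rest is unchanged. ∎

*Corollary 1.* By Theorem 2.2, the compact sets $\Gamma(\mathcal M_0)$ and $\Gamma(\{\Pi:\operatorname{dist}(\Pi,\mathcal M_0)\ge\eta\})$ are disjoint. Choose $c>0$ so that their distance is at least $2c$. Either error implies $d(\widehat Q,\Gamma(\Pi_T))\ge c$. The variance bound above and Markov's inequality finish the proof. ∎

### S.6 Proof of Theorem 4

Let $P_\vartheta$ denote the distribution in a bin with parameter $\vartheta$. It suffices to find a point $x$ and a finite signed measure $h$ on the parameter set with
$$\int P_\vartheta^{\otimes n}\,dh=0,\qquad\int D(x;P_\vartheta)\,dh\ne0.\tag{S6}$$
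Indeed, $h$ then has total mass zero. Draw the binwise parameters independently from its normalized positive part, or from its normalized negative part. The data have the same distribution in both cases, while $MFID(\boldsymbol x)$ converges in probability to two different constants. Take $c$ to be a quarter of their difference. The two error probabilities then sum to at least $1-o(1)$.

*Part 1.* Take $\mu=0$ and use $\Sigma=A^2$ as the parameter. Let $\partial$ be the symmetric matrix of operators $\frac12(1+\delta_{ab})\,\partial/\partial\sigma_{ab}$. Let $h$ have density $\det(\partial)\chi$, where $\chi\ge0$ is smooth, nonzero and compactly supported in $\{A^2:A\in U\}$.

The Fourier transform of $(AF)^{\otimes n}$ is a smooth function of the $n$ quantities $\xi_l^\top\Sigma\xi_l$. On such functions, $\det(\partial)$ acts as $\det(\sum_{l=1}^nz_l\xi_l\xi_l^\top)$, where $z_l$ denotes differentiation in the $l$th quantity. This determinant is identically zero because $n<p$. Integration by parts gives the first half of (S6).

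By affine invariance, $\int D(x;AF)\,dx=c_F(\det\Sigma)^{1/2}$ with $0<c_F<\infty$. Cayley's identity for symmetric matrices (Gårding 1948) states that
$$\det(\partial)(\det\Sigma)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{p-1}2\big)(\det\Sigma)^{s-1}.$$
Taking $s=1/2$ and integrating by parts shows that $\iint D(x;AF)\,dh\,dx\ne0$. So the second half of (S6) holds for some $x$.

*Part 2.* Let $F$ have density proportional to $1+\varepsilon y_1(|y|^2-b)$ on the centered ball of radius $\sqrt{p+2}$. Here $b=(p+2)^2/(p+4)$, and $\varepsilon>0$ is small enough for the density to be positive.

The choice of $b$ makes the mean zero, and the odd perturbation leaves the second moments unchanged. So $F$ is standardized. Integration in polar coordinates shows that $F\{y_1>0\}-1/2$ is a nonzero multiple of
$$\frac1{p+3}-\frac{p+2}{(p+1)(p+4)}\ne0.$$
Hence the median $m$ of the first coordinate is nonzero. Put $x=me_1$, an interior point of the ball.

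Let $O_\gamma$ be the rotation through the angle $\gamma$ in the first two coordinates. The density of $(O_\gamma F)^{\otimes n}$ is a trigonometric polynomial in $\gamma$ of degree at most $n$. By the Hahn–Banach theorem, (S6) holds for some $h$ on the circle, provided that the continuous function $\gamma\mapsto D(x;O_\gamma F)$ is not a trigonometric polynomial. We show that it is not differentiable at zero.

Some minimizing halfspace at $x$ has a normal $u\ne\pm e_1$. If $D(x;F)<1/2$, this holds because the normals $\pm e_1$ give mass $1/2$. If $D(x;F)=1/2$, then every halfspace with $x$ on its boundary is minimizing.

The distribution $F$ is invariant under orthogonal maps that fix $e_1$. So we may assume $u_2>0$, and the normal obtained by changing the sign of $u_2$ is also minimizing. The density of $u^\top S$ is continuous and positive at $u^\top x$. Using the better of these two normals at the point $O_{-\gamma}x$, we obtain
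$$D(x;O_\gamma F)=D(O_{-\gamma}x;F)\le D(x;F)-c'|\gamma|+o(\gamma)$$
for some $c'>0$. This rules out differentiability at $\gamma=0$. ∎
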